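# A Short Proof That Biased Max-Pressure Is Throughput-Optimal When All Intersections Are Connected, and a Counterexample With Fixed-Time Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A traffic signal serves no vehicles while it changes phase. Hsieh, Liu, Jiao, Hou, Zhang and Kumar introduced the Biased Max-Pressure (B-MP) policy to limit this loss. They stated that it is throughput-optimal for all values of its parameters, even if some intersections run fixed-time plans. We give a short proof for systems in which every intersection is connected, that is, runs B-MP. As in their model, the network is open, arrivals and services are bounded and i.i.d., and subsets of admissible phases are admissible. The proof charges each switch-over to the frame that it opens, and then needs only a one-slot drift. It also covers fixed-time intersections that withhold green from movements of non-positive pressure, and ordinary ones that satisfy an extra rate condition. Some such restriction is necessary. We construct a system with two connected intersections and one fixed-time intersection that is unstable under B-MP, from a suitable initial state, although its demand is strictly within capacity.

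## 1. Introduction

A change of phase at a signalized intersection takes a guard time, called the *switch-over delay*. A controller that follows queue lengths too closely can spend much of its time switching. The B-MP policy of Hsieh et al. [1] therefore keeps its current phase until another is better by a prescribed factor. It also selects a new phase at the start of every *superframe*, a period whose length grows with the backlog.

The main result of [1], Theorem 4, states that B-MP is throughput-optimal for all exponents $\alpha,\beta\in(0,1)$. Its proof uses five lemmas. They bound the drift over a superframe, pass from superframes to slots, compare pressure with backlog by a Perron–Frobenius argument on an enlarged network, bound the length of a frame, and count switch-overs in three cases.

This paper gives a shorter proof and corrects the scope of the statement. Its contributions are as follows.

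- We prove the theorem for systems whose intersections are all connected, for all $\alpha,\beta\in(0,1)$, every bias constant and every switch-over delay. The proof consists of the usual one-slot drift and one sample-path estimate. It uses no result from [1].
- A few more lines cover fixed-time intersections that are *gated*, which is the behavior that the calculation in [1] implicitly assumes. They also cover ordinary fixed-time intersections under an extra rate condition.
- We do not prove the statement for arbitrary fixed-time intersections, because **it is false in that generality**. We give a counterexample for every choice of the policy parameters.

Section 2 discusses earlier work. Sections 3 and 4 set up the model and its capacity region. Section 5 contains the policy and the whole stability proof. Section 6 treats two variants, Section 7 gives the counterexample, and Section 8 concludes.

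## 2. Related Work

Max-Pressure scheduling is due to Tassiulas and Ephremides [2], and Varaiya [3] adapted it to traffic signals. Our Lemma 1 is their drift computation, together with the standard device of increasing every arrival rate by $\epsilon$ (see [4]).

For single-hop systems with switch-over delay, Celik et al. [5] use frames whose lengths depend on the backlog. Wang and Javidi [6] and Hsieh, Hou and Liu [7] use hysteresis and estimate the drift over a window of many slots. Wang et al. [8] study a different hysteresis rule for road networks. These results do not cover B-MP, whose bias depends on a signed sum of pressures and need not become small when the queues are long.

The observation that hysteresis forces long frames appears in [6], in [7, Lemma 3] and in [1, Lemma 4], and we rederive it inside Lemma 2. Our simplification is to use it as a bound on the *cost* of each switch-over, linear in the length of that switch-over's own frame. These bounds can simply be added, so switch-overs are never counted and no multi-slot drift is needed. We know of no earlier proof for B-MP other than that of [1].

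On the negative side, backpressure routing is known to lose throughput when some nodes are uncontrolled [9]. Bramson, D'Auria and Walton [10] proved that MaxWeight, which ignores downstream queues, can be unstable in a multi-hop network. Their example follows those of Lu and Kumar [11] and Rybko and Stolyar [12]. Section 7 borrows the network and the two-stage cycle of [10]. What we add is that a fast fixed-time intersection hides the downstream queues from B-MP, which then behaves like MaxWeight.

## 3. System Model

We use the model of [1], indexed by movements. A *movement* $m=(i,j)$ is a permitted turn from link $i$ to link $j$, and it has a queue $Q_m(t)$. The finite set of movements is partitioned into the sets $\mathcal M_v$ of the intersections $v$.

A vehicle served at $(i,j)$ independently joins $(j,k)$ with probability $r_{j,k}$, or leaves the system if $j$ is an exit link. Let $P$ be the resulting routing matrix on movements. The network is open, so $(I-P^{\top})^{-1}=\sum_{n\ge0}(P^{\top})^n$ exists and is nonnegative.

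Time is slotted. In slot $t$, movement $m$ receives $A_m(t)$ external arrivals and has potential service $S_m(t)\le S_{\max}$. These are bounded nonnegative integers, i.i.d. over time, with means $\lambda_m$ and $\mu_m$. Let $\sigma_m(t)\in\{0,1\}$ indicate that $m$ has green. The number of vehicles served is
$$D_m(t)=\min\{S_m(t)\sigma_m(t),\,Q_m(t)\}.$$
The history $\mathcal F_t$ includes $Q(t)$ and $\sigma(t)$. The arrivals, potential services and routing choices of slot $t$ are independent of it. The initial state $Q(0)$ is deterministic and arbitrary.

A *phase* of $v$ is a set of non-conflicting movements in $\mathcal M_v$, which we identify with its indicator vector. The family $\mathcal I_v$ of phases is thus closed under taking subsets. The proof in [1, Appendix A] also uses this property. A change of phase takes $T_S\ge1$ slots, during which nothing at $v$ has green.

A *connected* intersection runs B-MP. A *fixed-time* intersection follows a periodic plan. For a fixed-time movement $m$, let $s_m$ be $\mu_m$ times the fraction of slots in which the plan gives $m$ green.

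We write $|Q|=\sum_mQ_m$ and $q(t)=1+|Q(t)|$. Vector inequalities are componentwise. The letter $C$ denotes positive constants that may change from line to line but do not depend on the time, the sample path or the initial state.

## 4. Capacity Region

**Definition 1.** The system is *strongly stable* if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|<\infty$.

The mean flows through the movements are $a=(I-P^{\top})^{-1}\lambda$.

**Definition 2.** The set $\Lambda$ consists of the vectors $\lambda$ for which

1. $a_m<s_m$ for every fixed-time movement $m$;
2. every connected $v$ has some $\phi\in\operatorname{conv}\mathcal I_v$ with $a_m<\mu_m\phi_m$ for all $m\in\mathcal M_v$.

A policy is *throughput-optimal* if it makes the system strongly stable for every $\lambda\in\Lambda$.

In [1], condition 1 is written as $\xi_v\mu_m\phi_m>a_m+\epsilon$, and $\xi_v$ is called the fraction of time in switch-over. We read $\xi_v$ as the active fraction and $\phi$ as the green split of the plan in use, since otherwise the plan could starve a movement. Our counterexample satisfies both readings.

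**Definition 3.** A *target* is a vector $z\ge0$ such that

- $(I-P^{\top})z\ge\lambda+\epsilon\mathbf 1$ for some $\epsilon>0$;
- $z_m\le s_m$ for every fixed-time movement $m$;
- every connected $v$ has some $\phi\in\operatorname{conv}\mathcal I_v$ with $z_m\le\mu_m\phi_m$ for all $m\in\mathcal M_v$.

Every $\lambda\in\Lambda$ has a target. Indeed, the inequalities in Definition 2 are strict, so $z=(I-P^{\top})^{-1}(\lambda+\epsilon\mathbf 1)$ works for small $\epsilon$.

## 5. Scheduling for Throughput Optimality

### 5.1 The Biased Max-Pressure Policy

The pressures of the movements, the pressure of a phase $J$, and the maximum pressure at $v$ are
$$W(t)=(I-P)Q(t),\qquad \pi_J(t)=\sum_{m\in J}\mu_mW_m(t),\qquad p_v(t)=\max_{J\in\mathcal I_v}\pi_J(t)\ge0 .$$

**Algorithm 1 (B-MP [1]).** Fix $\alpha,\beta\in(0,1)$ and $\zeta>0$, and let $t_0=0$.

1. Superframe $k$ is $\mathcal T_k=[t_k,t_{k+1})$. Its length $T_k$ is $|Q(t_k)|^\beta$, rounded to a positive integer.
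2. At time $t_k$, each connected intersection selects a phase of maximum pressure. Ties are broken arbitrarily.
3. Suppose that $v$ last selected $J$, at time $b$. At a later time $t$ of the superframe, outside switch-over, it selects a new phase of maximum pressure if
$$\bigl(1+B_v(b)\bigr)\,\pi_J(t)^+<p_v(t),\tag{1}$$
where
$$B_v(b)=\zeta T_S\min\Bigl\{1,\Bigl(\bigl[\textstyle\sum_{m\in\mathcal M_v}W_m(b)\bigr]^+\Bigr)^{-\alpha}\Bigr\}.$$

A selected phase turns green after at most $T_S$ slots. If $t_k$ falls inside a switch-over, the new selection supersedes the pending one (see Remark 1). A *frame* of $v$ is the interval from one selection to the next.

We also consider a variant of fixed-time operation. A fixed-time intersection is *gated* if it follows its plan, except that throughout $\mathcal T_k$ it withholds green from the movements with $W_m(t_k)\le0$.

### 5.2 Proof of Throughput-Optimality

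Queues and pressures change by at most $C$ per slot, and $|W_m|\le q$. Write $q_k=q(t_k)$. For $t\in\mathcal T_k$ we have $|q(t)-q_k|\le CT_k\le Cq_k^\beta$ and $q(t)\ge1$. Since $\beta<1$, it follows that
$$q_k/C\le q(t)\le Cq_k\qquad(t\in\mathcal T_k).\tag{2}$$
Put $\gamma=\max\{\alpha,\beta,1-\beta\}<1$. As $T_k$ is within a constant factor of $q_k^\beta$,
$$E_k:=T_k^2+T_kq_k^\alpha+q_k\;\le\; CT_kq_k^\gamma\;\le\; C\sum_{t\in\mathcal T_k}q(t)^\gamma.\tag{3}$$

The first lemma holds under any policy. Let $L(t)=\sum_mQ_m(t)^2$.

**Lemma 1.** *Let $z$ be a target, and put $\Delta(t)=\sum_m\bigl(z_m-\mu_m\sigma_m(t)\bigr)W_m(t)$. Then*
$$\mathbb E[L(t+1)-L(t)\mid\mathcal F_t]\le C-2\epsilon\,q(t)+2\Delta(t).$$

*Proof.* Let $d=\mathbb E[D(t)\mid\mathcal F_t]$. The increment of $Q$ is bounded and has conditional mean $\lambda-(I-P^{\top})d$. Hence the drift is at most $C+2\langle\lambda,Q\rangle-2\langle d,W\rangle$. Moreover,
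$$\langle z,W\rangle=\langle(I-P^{\top})z,Q\rangle\ge\langle\lambda,Q\rangle+\epsilon|Q|,$$
so the drift is at most $C-2\epsilon q+2\langle z-d,W\rangle$. Finally, $\mu_m\sigma_m-d_m$ lies in $[0,\mu_m]$. It vanishes unless $Q_m<S_{\max}$, and in that case $W_m\le Q_m<S_{\max}$. Replacing $d_m$ by $\mu_m\sigma_m$ therefore costs at most $C$. ∎

The second lemma is the main step. Define the *loss* of a connected intersection by
$$\ell_v(t)=p_v(t)-\sum_{m\in\mathcal M_v}\mu_m\sigma_m(t)W_m(t)\ \ge0 .$$

**Lemma 2.** *Under B-MP, $\sum_{t\in\mathcal T_k}\ell_v(t)\le CE_k$ on every sample path.*

*Proof.* Let $K$ bound the change per slot of every $\pi_J$, and hence of $p_v$. Consider a frame $[b,b+n)\subseteq\mathcal T_k$ with selected phase $J$, so that $\pi_J(b)=p_v(b)$. The loss is at most $2Kn$ in a slot where $J$ has green, and at most $p_v(b)+Kn$ in a switch-over slot. The frame therefore loses at most
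$$2Kn^2+T_S\,p_v(b).$$

If the frame is not the last in $\mathcal T_k$, then (1) holds at time $b+n$. With $B=B_v(b)$, this gives
$$(1+B)\bigl(p_v(b)-Kn\bigr)<p_v(b)+Kn,\qquad\text{that is,}\qquad p_v(b)<(1+2/B)Kn.$$
Since $\sum_{m\in\mathcal M_v}W_m\le q$, we have $B\ge\zeta T_S\,q(b)^{-\alpha}$. By (2), $p_v(b)\le Cnq_k^\alpha$.

For the last frame, use $p_v(b)\le Cq_k$. The frame lengths add up to $T_k$, so the total loss is at most $C(T_k^2+T_kq_k^\alpha+q_k)$. ∎

The third lemma is needed only when there are fixed-time intersections.

**Lemma 3.** *Let $m$ be a fixed-time movement and $z$ a target. If $m$ is gated, or if $z_m=s_m$, then*
$$\sum_{t\in\mathcal T_k}\bigl(z_m-\mu_m\sigma_m(t)\bigr)W_m(t)\le CE_k .$$

*Proof.* Replacing $W_m(t)$ by $W_m(t_k)$ costs at most $CT_k^2$. If green is withheld, the resulting sum is $z_mT_kW_m(t_k)\le0$. Otherwise the periodic plan is followed, and the sum is $\bigl((z_m-s_m)T_k+O(1)\bigr)W_m(t_k)$. In this case $z_m=s_m$ or $W_m(t_k)>0$, so the sum is at most $Cq_k$. ∎

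**Theorem 1.** *Let $\alpha,\beta\in(0,1)$, $\zeta>0$ and $\lambda\in\Lambda$. Assume one of the following:*

- **(a)** *every intersection is connected;*
- **(b)** *every fixed-time intersection is gated;*
- **(c)** *some target satisfies $z_m=s_m$ for every fixed-time movement $m$.*

*Then under B-MP, for every initial state and every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E|Q(t)|\le C\Bigl(1+\frac{|Q(0)|^2}{T}\Bigr).$$
*In particular, B-MP is throughput-optimal in cases (a) and (b).*

*Proof.* Take a target $z$, which in case (c) is the given one. At a connected intersection,
$$\sum_{m\in\mathcal M_v}z_mW_m\le\sum_{m\in\mathcal M_v}\phi_m\mu_mW_m^+\le p_v,$$
because deleting the movements of negative pressure from a phase leaves a phase. So $v$ contributes at most $\ell_v(t)$ to $\Delta(t)$. Lemmas 2 and 3, with (3), give
$$\sum_{t\in\mathcal T_k}\Delta(t)\le C\sum_{t\in\mathcal T_k}q(t)^\gamma.\tag{4}$$

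Let $\tau$ be the first $t_k$ with $t_k\ge T$. It is a stopping time. Since $q$ has bounded increments, $T\le\tau\le C(T+q(0))$. Sum Lemma 1 over $t<\tau$, take expectations, and apply (4) to each superframe before $\tau$:
$$-L(0)\le\mathbb E\sum_{t<\tau}\bigl(Cq(t)^\gamma-2\epsilon q(t)\bigr)\le\mathbb E\sum_{t<\tau}\bigl(C-\epsilon q(t)\bigr).$$
The last step uses $\gamma<1$. Hence $\epsilon\sum_{t<T}\mathbb E\,q(t)\le L(0)+C(T+q(0))$, which gives the claim. ∎

**Remark 1.** The proof uses (1) only as a *necessary* condition for switching. Postponing the test, for example until one green slot has elapsed as in [1], changes nothing. Likewise, if a pending switch-over is completed before the selection in step 2, this affects a bounded number of slots per superframe. The extra loss is at most $Cq_k$, which Lemma 2 already allows.

**Remark 2.** Condition (c) holds for every $\lambda\in\Lambda$ if all fixed-time movements lead to exit links. The corresponding rows of $P$ are zero, so raising each such $z_m$ to $s_m$ preserves the target property.

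**Remark 3.** The estimate for fixed-time intersections in [1, Appendix A] uses a service vector $\Sigma^*(t_k)$ that vanishes where $W_m(t_k)\le0$. This describes a gated signal. An ordinary plan also serves movements of negative pressure, and each can add a term of order $T_k(s_m-a_m)|W_m(t_k)|$ to the drift. That term has the same order as the negative drift. Section 7 shows that the gap cannot be closed.

## 6. Extensions of the Biased Max-Pressure Policy

The same proof covers the weighted and estimated queue lengths of [1, Section 6].

**Theorem 2.** *Theorem 1, under the same assumptions, remains true if B-MP and the gates replace $Q_m$ by either*

1. *$\kappa_mQ_m$, for fixed weights $\kappa_m>0$; or*
2. *a nonnegative estimate whose error is bounded by a constant.*

*Proof.* Lemmas 2 and 3 use only that pressures have bounded increments and size at most $Cq$, and that $T_k$ is comparable to $q_k^\beta$. Both variants have these properties.

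In the first variant, prove Lemma 1 with $L=\sum_m\kappa_mQ_m^2$ and with $(\kappa_mQ_m)_m$ in place of $Q$ in the inner products. This replaces $\epsilon$ by $\epsilon\min_m\kappa_m$. In the second, include the estimates in $\mathcal F_t$. Computing $\Delta(t)$ from estimated pressures changes it by at most $C$, so Lemma 1 still holds. The proof of Theorem 1 now applies unchanged. ∎

## 7. A Counterexample With a Fixed-Time Intersection

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$, $\zeta>0$ and $T_S\ge1$. There is a system with two connected intersections, one ordinary fixed-time intersection and $\lambda\in\Lambda$ that is not strongly stable under B-MP, for a suitable initial state and tie-breaking rule.*

### 7.1 The System

Intersections 1 and 2 are connected, and intersection 0 is fixed-time. For $i\in\{1,2\}$, write $i'=3-i$. Route $i$ has three stages, and no other turns are permitted.

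| Stage | Movements | Potential service per slot |
|---|---|---|
| Intersection $i$ | 100 *lanes*, from separate entry links onto one link to 0 | 12 each |
| Intersection 0 | one *relay*, onto a link to $i'$ | $R=4800\,T_S$ |
| Intersection $i'$ | one *exit movement*, onto an exit link | 120 |

Everything is deterministic, and each lane receives one vehicle per slot. At a connected intersection, the lanes are compatible with one another and conflict with the exit movement. The plan at intersection 0 has four periods of $T_S$ slots: switch-over, relay 1, switch-over, relay 2.

Each connected intersection has load $\frac1{12}+\frac{100}{120}=\frac{11}{12}<1$. Each relay has $s_m=R/4>100=a_m$, and $\xi_0=\frac12$. Thus $\lambda\in\Lambda$ under either reading of Section 4.

We consider only runs that start with empty relays and with equal lane queues at each intersection. A relay receives at most 1200 vehicles per slot and has green at least once every $4T_S$ slots. By induction, each green slot clears it, and its queue never exceeds $R$.

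While the lanes at an intersection have equal queues, one of the phases "all lanes", "exit movement" and $\emptyset$ has maximum pressure. We break ties in favor of these three, which keeps the lane queues equal. Let $x_i$ be the common lane queue at intersection $i$, and let $100y_i$ be the queue of its exit movement. The two nonempty phases have pressures
$$1200\,x_i+O(1)\qquad\text{and}\qquad1200\cdot10y_i.\tag{5}$$
The pressure of the lanes therefore does not reflect the exit queue that they feed.

### 7.2 Proof of Instability

The next lemma describes the system when queues are long. It follows from Lemma 2 by compactness, and Appendix A gives the proof.

**Lemma 4.** *Take a sequence of runs, with times $\theta_n$ such that $q(\theta_n)\le Cn$ and $n\to\infty$. Along a subsequence, $x_i(\theta_n+\lfloor nr\rfloor)/n$ and $y_i(\theta_n+\lfloor nr\rfloor)/n$ converge uniformly for $r\in[0,18]$ to Lipschitz functions $\bar x_i,\bar y_i\ge0$. There are departure rates $u_i\in[0,12]$ and $w_i\in[0,\frac65]$ such that, almost everywhere,*
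$$\bar x_i'=1-u_i,\qquad\bar y_i'=u_{i'}-w_i,\tag{6}$$
$$\tfrac1{12}u_i+\tfrac56w_i=1\quad\text{if }\bar x_i+\bar y_i>0,\tag{7}$$
$$u_i=0\quad\text{if }10\bar y_i>\bar x_i.\tag{8}$$

Call a time *lopsided of size $n$* if, for some $i$, we have $x_i=n$ and $x_{i'}+y_1+y_2\le n/5$.

**Lemma 5.** *There is $n_0$ such that every lopsided time of size $n\ge n_0$ is followed, within $18n$ slots, by a lopsided time of size at least $5n/4$.*

*Proof.* Otherwise there is a sequence of exceptions with $n\to\infty$, and by symmetry we may take $i=1$. Lemma 4 gives a limit with $\bar x_1(0)=1$ and $(\bar x_2+\bar y_1+\bar y_2)(0)\le\frac15$.

*Stage 1: intersection 1 empties.* By (6),
$$\int_0^ru_1\le1+r,\qquad\int_0^rw_1\le\bar y_1(0)+\bar x_2(0)+r\le\tfrac15+r.$$
If $\bar x_1+\bar y_1>0$ on $[0,r)$, then (7) gives $r\le\frac1{12}(1+r)+\frac56(\frac15+r)$, which means $r\le3$. So $\bar x_1+\bar y_1$ vanishes at some time $r_1\le3$. Then $\int_0^{r_1}u_1=1+r_1$, and hence
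$$\tfrac25\le1+r_1-\tfrac65r_1\le\bar y_2(r_1)\le\tfrac{21}5,\qquad\bar x_2(r_1)\le\tfrac{16}5<10\,\bar y_2(r_1).$$

*Stage 2: the lanes at intersection 2 are blocked.* After $r_1$, as long as $10\bar y_2>\bar x_2$, we have $u_2=0$ and $w_2=\frac65$ by (8) and (7). During this time, $h=\frac1{12}\bar x_1+\frac56\bar y_1$ has derivative $-\frac{11}{12}$ almost everywhere on $\{h>0\}$. Since $h(r_1)=0$, it stays at zero. Thus $u_1=1$, and
$$\bar x_2'=1,\qquad\bar y_2'=-\tfrac15 .$$
The gap $10\bar y_2-\bar x_2$ starts at no more than 42 and decreases at rate 3, so it closes at a time $r_2\le17$. Meanwhile $\bar x_2+5\bar y_2$ is constant and at least 2. At $r_2$ we therefore have
$$\bar x_1=\bar y_1=0,\qquad\bar y_2=\bar x_2/10,\qquad\bar x_2\ge\tfrac43 .$$
For large $n$ in the subsequence, the time $\theta_n+\lfloor nr_2\rfloor$ is lopsided of size at least $5n/4$. This is a contradiction. ∎

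*Proof of Theorem 3.* Start with $x_1=n_0$ and all other queues empty. Lemma 5 gives lopsided times $\theta_j$ of sizes $n_j$, with $\theta_0=0$, $n_{j+1}\ge\frac54n_j$ and $\theta_{j+1}-\theta_j\le18n_j$. Summing the geometric series gives $\theta_j\le72n_j$.

A lane loses at most 12 vehicles per slot, so $|Q|\ge n_j/2$ for $\lfloor n_j/24\rfloor$ slots after $\theta_j$. The average of $|Q|$ over $[0,73n_j]$ is thus at least $n_j/C$ for large $j$, and this tends to infinity. ∎

**Remark 4.** The example also shows that Theorem 1(a) needs the phases to be closed under subsets. Declare intersection 0 connected, with a single phase consisting of both relays. The relay queues remain bounded, and the same proof gives instability.

## 8. Conclusion

Under B-MP, a switch-over costs at most $Cq^\alpha$ per slot of the frame that it opens, apart from one exception in each superframe. Together with the one-slot drift, this proves throughput-optimality when all intersections are connected or all fixed-time intersections are gated. With ordinary fixed-time intersections, stability holds under the rate condition of Theorem 1(c) and can fail without it. We have not characterized exactly which of these mixed systems B-MP stabilizes.

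## Appendix A. Proof of Lemma 4

Consider the $18n$ slots after $\theta_n$. Divide time, queue lengths, cumulative departures and cumulative green times by $n$, and interpolate linearly. Count lane departures per lane and exit departures in units of 100 vehicles. The rescaled functions are uniformly bounded and uniformly Lipschitz, so by the Arzelà–Ascoli theorem they converge uniformly along a subsequence.

Let $u_i,w_i$ be the derivatives of the limiting departures. Let $f_i,g_i$ be the derivatives of the limiting green times of the lanes and of the exit movement. The relay queues are bounded and vanish in the limit, so conservation of vehicles gives (6). Almost everywhere,
$$f_i,g_i\ge0,\qquad f_i+g_i\le1,\qquad 0\le u_i\le12f_i,\qquad 0\le w_i\le\tfrac65g_i .$$
Near a point where $\bar x_i>0$, the original lane queues exceed 12 for large $n$. Every green slot is then fully used, so $u_i=12f_i$ there. Likewise, $w_i=\frac65g_i$ where $\bar y_i>0$.

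Throughout the window, $q\le Cn$. By (2), each superframe that meets the window has $q_k\le Cn$, and these superframes have total length at most $Cn$. Lemma 2 and (3) apply here, since they assume nothing about the other intersections. As losses are nonnegative, the total loss at $i$ during the window is at most $Cn^{1+\gamma}=o(n^2)$.

Divide this loss by $1200n^2$ and use (5). The rescaled queues converge uniformly and the green indicators converge weakly, so
$$\int_0^{18}\Bigl(\max\{\bar x_i,10\bar y_i\}-f_i\bar x_i-10\,g_i\bar y_i\Bigr)\,dr=0 .$$
The integrand is nonnegative, and hence zero almost everywhere.

At such a point, suppose that $\bar x_i+\bar y_i>0$. Then $f_i+g_i=1$. Moreover, $f_i>0$ forces $\bar x_i\ge10\bar y_i$, and $g_i>0$ forces $10\bar y_i\ge\bar x_i$. The first implication gives (8). The two together show that a phase with a positive share of green has a positive limiting queue. Thus $u_i=12f_i$ and $w_i=\frac65g_i$, which gives (7). ∎
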